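# How Far a Change of Circular Distance Can Improve Nearest Neighbor Estimates of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The entropy of $m$ angles is commonly estimated from the distances between $n$ sample points and their $k$th nearest neighbors. We study how much the bias can be reduced by changing only the circular distance, that is, the translation-invariant metric on the torus. We fix $k$ and take the worst case over a class of densities that are bounded away from zero and have $s\ge2$ bounded derivatives. Among distances that do not depend on $n$, the two distances of Misra, Singh and Hnizdo minimize the upper limit of $n^{2/m}$ times the bias. Among distances that depend on $n$ but are local, the best order of the bias is exactly $(\ln n/n)^{4/m}$. Uniform root-$n$ consistency in mean square is therefore attainable precisely for $m\le4$ in the first case and for $m\le7$ in the second. We also construct non-local distances with which the same estimator, even for $k=1$, is root-$n$ consistent in any dimension, provided that $s>m(m-6)/8$.

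**Keywords:** circular distance; differential entropy; nearest neighbor; bias; lower bound; root-$n$ consistency

## 1. Introduction

The configurational entropy of a flexible molecule is governed largely by the joint distribution of its dihedral angles. For such data, Misra, Singh and Hnizdo [1] adapted the nearest neighbor (NN) entropy estimator of [2,3] to two circular distances, one built from arcs and one from chords. They studied its consistency and left open the form of its bias. In their examples, of dimensions six and seven, convergence was slow, and for large samples the arc distance did little better than the Euclidean distance. This raises the question of whether some other circular distance would do substantially better.

For norms on $\mathbb R^m$, the bias is well understood. Under regularity conditions, Delattre and Fournier [4] and Berrett *et al.* [5] expanded it in powers of $n^{-2/m}$. To reach the rate $n^{-1/2}$ in high dimensions, they combined several estimates with signed weights, as Sricharan *et al.* [6] had done for plug-in estimates. Singh and Póczos [7] gave upper bounds in more general metric spaces. Jiao *et al.* [8] analyzed the estimator on the torus for smoothness at most two, and remarked that the unweighted estimator, being based on a positive kernel, cannot be expected to exploit higher smoothness. Reducing the bias through the metric has been proposed by Noh *et al.* [9], who learn a Mahalanobis metric for divergence estimation from a parametric model, and by Timofeev and Kaltchenko [10] for symbolic processes. We know of no earlier lower bound valid for all translation-invariant metrics, and of no earlier data-independent metric that improves the exponent $2/m$.

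Let $\mathbb T=[-\pi,\pi)^m$, with addition modulo $2\pi$, and let $|y|$ be the Euclidean norm of $y\in\mathbb T$. Volumes, integrals and densities refer to Lebesgue measure divided by $(2\pi)^m$. This convention shifts the entropy $H(f)=-\int f\ln f$ and its estimates by the same constant. By a *circular distance* we mean a continuous metric $d(\theta,\theta')=\rho(\theta-\theta')$ whose spheres have volume zero. The distances of [1] are

$$d_1(\theta,\theta')=|\theta-\theta'|,\qquad d_2(\theta,\theta')=\Big(2\sum_{i=1}^m[1-\cos(\theta_i-\theta_i')]\Big)^{1/2}$$

Given a random sample $\Theta_1,\dots,\Theta_n$ from $f$, let $V_i$ be the volume of the $d$-ball about $\Theta_i$ that reaches its $k$th nearest neighbor. For fixed $k$, we study

$$\hat H^{d}_{k,n}=\frac1n\sum_{i=1}^n\ln V_i+\psi(n)-\psi(k)\tag{1}$$

where $\psi$ is the digamma function. The estimators of [1] have $\ln n$ in place of $\psi(n)$. The difference is less than $1/n$, so it does not affect root-$n$ consistency.

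Fix an integer $s\ge2$ and a number $L\ge10$. Let $\mathcal F_s$ be the class of densities $f\in C^s(\mathbb T)$ with $f\ge1/L$ whose partial derivatives of orders $0,\dots,s$ are bounded by $L$. Put

$$b_n(d,f)=E_f\hat H^d_{k,n}-H(f),\qquad B_n(d)=\sup_{f\in\mathcal F_s}|b_n(d,f)|$$

We allow a different distance $d^{(n)}$ for each sample size, but it may depend neither on $f$ nor on the data. The sequence $(d^{(n)})$ is called *local* if its balls of volume $(\ln n)^2/n$ have $d_1$-diameter tending to zero. Every fixed circular distance is local.

In Section 2, we give three lemmas on general circular distances, two of which are proved in the Appendix. In Section 3, we find the exact order of the smallest bias for local sequences. In Section 4, we use that result to prove the optimality of $d_1$ and $d_2$ among fixed distances. Non-local distances are constructed in Section 5, and Section 6 gives the consequences for root-$n$ consistency.

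## 2. Nearest Neighbor Estimates Based on an Arbitrary Circular Distance

Throughout, $n$ is sufficiently large, $U=(\ln n)^2$, and $C,c$ denote positive constants that do not depend on $n$ or $f$. Let $N(v)$ be the closed $d$-ball about $0$ of volume $v$. These balls are nested and symmetric about $0$. Put $\Sigma(v)=v^{-1}\int_{N(v)}yy^T\,dy$. A Euclidean ball minimizes the second moment among sets of a given volume, so

$$\operatorname{tr}\Sigma(v)\ge m\tau_mv^{2/m},\qquad \tau_m=\frac{4\pi\,\Gamma(1+m/2)^{2/m}}{m+2}\tag{2}$$

Let $q_n(t)=\Pr(\mathrm{Bin}(n-1,t/n)<k)$ for $0\le t\le n$, and $q_n(t)=0$ for $t>n$. Then

$$g_n(t)=-q_n'(t)=\frac{(n-1)\cdots(n-k)}{n^k\,\Gamma(k)}\,t^{k-1}(1-t/n)_+^{n-k-1}$$

is the density of $n$ times a beta variable with parameters $k$ and $n-k$. Write $g(t)=t^{k-1}e^{-t}/\Gamma(k)$ and $q(t)=\int_t^\infty g$. The formula for $g_n$ shows that, for each fixed $j\ge0$,

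$$|q_n^{(j)}(t)|\le C_je^{-0.9t},\qquad q_n^{(j)}(t)\to q^{(j)}(t)\tag{3}$$

and that $g_n(t)=g(t)(1+O(U^2/n))$ uniformly for $0<t\le2U$.

**Lemma 2.1.** Let $\Lambda_\theta(u)=n\int_{N(u/n)}f(\theta+y)\,dy$. Uniformly in $d$, $f\in\mathcal F_s$ and $T\in[1,n]$,

$$b_n(d,f)=\int f(\theta)\int_0^T\big[q_n(\Lambda_\theta(u))-q_n(uf(\theta))\big]\frac{du}{u}\,d\theta+O(e^{-0.9T/L})\tag{4}$$

**Proof.** Let $Y$ have density $g_n$ and be independent of the sample. Since $E\ln Y=\ln n+\psi(k)-\psi(n)$, we have $b_n=E\ln(nV_1)-E\ln(Y/f(\Theta_1))$. Given $\Theta_1=\theta$, the variables $nV_1$ and $Y/f(\theta)$ exceed $u\le n$ with probabilities $q_n(\Lambda_\theta(u))$ and $q_n(uf(\theta))$. The difference of the mean logarithms is the integral of the difference of the survival functions against $du/u$. Both survival functions are at most $q_n(u/L)$, so (3) bounds the part $u>T$. ∎

**Lemma 2.2.** For every circular distance and every $f\in\mathcal F_s$, we have $\operatorname{Var}_f\hat H^d_{k,n}\le C/n$, where $C$ depends only on $k$ and $L$.

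We call $(\kappa_v)_{0\le v\le1}$ a *profile* if each $\kappa_v:\mathbb T\to[0,1]$ is even and measurable, $\kappa_v$ is nondecreasing in $v$, and $\int\kappa_v=v$. The indicators of the balls $N(v)$ form a profile. Conversely, any profile can be imitated by finely perforated balls.

**Lemma 2.3.** Given $n$, $T\in[1,n]$ and a profile, there is a circular distance for which (4) holds, for all $f\in\mathcal F_s$, with

$$\Lambda_\theta(u)=n\int\kappa_{u/n}(y)f(\theta+y)\,dy$$

The constant in the error term depends only on $k$ and $L$. If, for given $v_0\in(0,1/2)$ and $R>0$, the function $\kappa_{2v_0}$ vanishes on $|y|\ge R$, then the distance can be chosen with $N(v_0)\subset\{|y|\le2R\}$.

## 3. Nearest Neighbor Estimates Based on Local Distances

The terms of the bias that are linear and quadratic in the smoothing error can have opposite signs. A lower bound must therefore exclude cancellation for balls of arbitrary shape. We do this with a signed mixture of densities that removes the linear term exactly.

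We use the two-constants theorem [11, Section 4.3] in the following form. If $F$ is analytic with $|F|\le1$ on a disc or a rectangle, and $|F|\le\eta\le1$ on an interior segment, then $|F|\le\eta^c$ on any given compact subset. The exponent $c>0$ depends only on the three sets.

**Lemma 3.1.** Let $(d^{(n)})$ be local and let $\alpha>0$. Suppose that $B_n(d^{(n)})\le\delta_n$ and $n^{-5}\le\delta_n\le n^{-\alpha}$ for all $n$ in an infinite set. Then, along this set and with $\Sigma$ computed from $d^{(n)}$,

$$\operatorname{tr}\Sigma(1/n)=O(\delta_n^{1/2}),\qquad(\ln n/n)^{2/m}=O(\delta_n^{1/2})\tag{5}$$

**Proof.** Write $\delta=\delta_n$, fix a coordinate $i$, and define the nondecreasing functions

$$\mu_j(u)=n\int_{N(u/n)}(1-\cos jy_i)\,dy,\qquad j=1,2$$

By locality, $\mu_1(u)=o(1)u$ and $\mu_2(u)=(4+o(1))\mu_1(u)$, uniformly for $0<u\le U$.

Consider $f=1+z_1+z_2$, where $z_1=a_1\cos\theta_i$ and $z_2=a_2\cos(2\theta_i+\vartheta)$. Put $w=1+z_1+z_2$. By the symmetry of the balls, $\Lambda_\theta(u)=uw-z_1\mu_1(u)-z_2\mu_2(u)$. Define

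$$G(z_1,z_2)=w\int_0^U\big[q_n(uw-z_1\mu_1-z_2\mu_2)-q_n(uw)\big]\frac{du}u$$

Let $r=2^{-s}/10$. We have $f\in\mathcal F_s$ if $(a_1,a_2)\in[0,r]^2$ or $(a_1,a_2)=(0.9,0)$. For these amplitudes, averaging (4) over a uniform phase $\vartheta$ gives

$$|E\,G(a_1X_1,a_2X_2)|\le2\delta\tag{6}$$

where $X_1,X_2$ are cosines of independent uniform angles. Finally, define the entire function $\phi$ and the numbers $\sigma$ and $M$ by

$$\phi(w)=w\int_0^Ug(uw)\mu_1(u)\frac{du}u,\qquad\sigma=\phi(1),\qquad M=\max(\sigma,\delta^{1/2})$$

Then $M\to0$ and $M\ge n^{-5/2}$.

*Step 1: growth bounds.* By the mean value theorem,

$$G(z,0)=z(1+z)\int_0^Ug_n(t_u)\mu_1(u)\frac{du}u$$

with $t_u$ between $u(1+z)$ and $u(1+z)-z\mu_1(u)$. Thus $G(z,0)$ has the sign of $z$. For $0\le z\le0.9$ we have $u\le t_u\le2u$, so $G(z,0)\le C\sigma$. For $-0.9\le z\le-0.85$ we have $u/10\le t_u\le u/5$, so $G(z,0)\le-c\,\phi(1/5)$. Hence (6), with amplitudes $(0.9,0)$, yields $\phi(1/5)\le CM$. It follows that

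$$|\phi(w)|\le CM|w|^k\quad(\operatorname{Re}w\ge1/5),\qquad\mu_1(u)\le CMe^{u/4}\quad(0\le u\le U)\tag{7}$$

For the second bound, when $1\le u\le U-1$, restrict the integral defining $\phi(1/5)$ to $[u,u+1]$ and use monotonicity. For $u<1$ use $\mu_1(u)\le\mu_1(1)$, and for $u>U-1$ use $\mu_1(u)\le u\le Me^{u/4}$.

For $|z_1|,|z_2|\le r$, Taylor's formula gives $G=G_1+G_2+G_3$, where

$$G_1=w\int_0^Ug_n(uw)(z_1\mu_1+z_2\mu_2)\frac{du}u,\qquad G_2=\frac w2\int_0^Uq_n''(uw)(z_1\mu_1+z_2\mu_2)^2\frac{du}u$$

All arguments of $q_n$ are now at least $0.9u$. By (3), (7) and $\mu_1^{1/2}\le u^{1/2}$,

$$|G_j|\le C\int_0^Ue^{-0.8u}\mu_1(u)^j\frac{du}u\le CM^{j-1/2},\qquad j=2,3\tag{8}$$

*Step 2: near symmetry of $\phi$.* Put $\eta=M^{1/2}+U^2/n$ and write $\phi(1+z)=\sum_j\phi_jz^j$. Since $G_1(z,0)=z\phi(1+z)(1+O(U^2/n))$, (6) and (8) show that

$$E[X_1\phi(1+aX_1)]=\sum_{j\text{ odd}}\phi_j\,E(X_1^{j+1})\,a^j$$

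is $O(M\eta)$ for $r/2\le a\le r$. By (7), it is $O(M)$ on the disc $|a|<3/4$. It is therefore $O(M\eta^c)$ for $|a|\le1/2$. Cauchy's estimate and $E X_1^{j+1}\ge2^{-(j+1)/2}$ give

$$|\phi_j|\le CM\eta^c4^j\qquad(j\text{ odd})\tag{9}$$

Thus $F(z)=\phi(1+z)-\phi(1-z)$ is $O(M\eta^c)$ for $|z|\le1/8$. It is $O(M)$ on the rectangle $|\operatorname{Re}z|<3/4$, $|\operatorname{Im}z|<3$. Hence, for some $c_0>0$, it is $O(M\eta^{c_0})$ on the segment $\operatorname{Re}z=-1/2$, $|\operatorname{Im}z|\le2$. For $j>k$,

$$|\phi_j|=\frac1{2\pi}\Big|\int_{\operatorname{Re}z=-1/2}F(z)z^{-j-1}dz\Big|$$

because (7) allows us to close the contour to the right for $\phi(1+z)$ and to the left for $\phi(1-z)$. Splitting the integral at $|\operatorname{Im}z|=2$, we get

$$|\phi_j|\le CM(2^j\eta^{c_0}+2^{-j})\tag{10}$$

For $j\le k$, this bound follows directly from (7).

*Step 3: $\sigma=O(\delta^{1/2})$.* Suppose instead that $\delta/\sigma^2\to0$ along a subsequence, so that $M=\sigma$. By (7) and Montel's theorem, we may assume that $\phi/\sigma$ converges locally uniformly on $\operatorname{Re}w>1/5$ to a function $\phi_*$ with $\phi_*(1)=1$. By (9), $\phi_*(w)=\phi_*(2-w)$. Thus $\phi_*$ extends to an entire function of polynomial growth, and is a polynomial. For real $w\ge1$,

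$$0\le\frac{\phi(w)}w=\int_0^{Uw}g(t)\mu_1(t/w)\frac{dt}t\le\sigma+q(U)=\sigma(1+o(1))$$

so its degree is at most one. The symmetry now forces $\phi_*\equiv1$.

This says that, for $w>1/5$, the Laplace transforms of the measures $\sigma^{-1}u^{k-2}\mu_1(u)\,du$ on $(0,U]$ converge to $\Gamma(k)w^{-k}$, the transform of $u^{k-1}du$. By the continuity theorem [12, Section XIII.1], the masses of bounded intervals converge. Since $\mu_1$ is monotone,

$$\mu_1(u)/\sigma\to u,\qquad\mu_2(u)/\sigma\to4u\qquad(u>0)\tag{11}$$

Let $\chi_0\ge0$ be smooth, even, nonzero and compactly supported in $(-r,r)$. Put $\chi(z_1,z_2)=\chi_0(z_1)\chi_0(z_2)$ and

$$D=(\partial_1^2-\partial_2^2)^2=(\partial_1+\partial_2)^2(\partial_1-\partial_2)^2$$

By Abel's inversion formula, every smooth even function $p$ compactly supported in $(-r,r)$ is a signed mixture of the densities of $aX_1$, with a bounded mixing density $\nu$:

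$$p(z)=\int_{|z|}^r\frac{\nu(a)\,da}{\pi\sqrt{a^2-z^2}},\qquad\nu(a)=-2a\int_a^r\frac{p'(t)\,dt}{\sqrt{t^2-a^2}}$$

The function $D\chi$ is a sum of three products of such functions. Therefore (6) gives

$$\iint G\,D\chi\,dz_1dz_2=O(\delta)=o(\sigma^2)\tag{12}$$

On the other hand, $DG_1=0$, because $G_1$ is affine along each line on which $w$ is constant. Also,

$$DG_2=4\int_0^U(\mu_1-\mu_2)^2\,\partial_w^2\big[wq_n''(uw)\big]\frac{du}u$$

Here $u^{-1}\partial_w^2[wq_n''(uw)]=O(e^{-0.8u})$. By (7), (11), dominated convergence and $\int_0^\infty tq''(t)\,dt=1$, the functions $\sigma^{-2}DG_2$ converge boundedly to

$$36\,\partial_w^2\Big[w\int_0^\infty uq''(uw)\,du\Big]=\frac{72}{w^3}$$

Finally, $G_3=o(\sigma^2)$ by (8). Integrating the terms $G_1$ and $G_2$ by parts, we obtain $\sigma^{-2}\iint G\,D\chi\to72\iint\chi w^{-3}>0$, contrary to (12).

Thus $M=O(\delta^{1/2})$ for every coordinate $i$. Since $\mu_1(u)/u\ge2\pi^{-2}\Sigma_{ii}(u/n)$, the first part of (5) follows from (7) at $u=1$.

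*Step 4: the logarithm.* We now know that $\eta=O(n^{-c})$. Choose $c_1>0$ so small that $J=\lfloor c_1\ln n\rfloor$ satisfies $2^J\eta^{c_0}\le1$ for every coordinate. By (10), $\sum_{j\le J}|\phi_j|\le CM$. Compare the coefficients of $z^J$ in

$$\frac{\phi(1-z)}{(1-z)^k}=\int_0^Ug(u)e^{uz}\,\frac{\mu_1(u)}u\,du$$

The coefficient on the left is at most $CM\binom{J+k-1}{J}$. Hence

$$\int_0^U\frac{u^{J+k-1}e^{-u}}{\Gamma(J+k)}\,\frac{\mu_1(u)}u\,du\le C\delta^{1/2}$$

By (2), the sum of $\mu_1(u)/u$ over the coordinates is at least $c(u/n)^{2/m}$. The gamma density in the last integral gives mass at least $1/2$ to $[J/2,2J]\subset[0,U]$. Therefore $(J/n)^{2/m}\le C\delta^{1/2}$. ∎

**Theorem 3.1.** Every local sequence of circular distances satisfies

$$\liminf_{n\to\infty}\,(n/\ln n)^{4/m}B_n(d^{(n)})>0$$

There is a local sequence for which $B_n(d^{(n)})=O((\ln n/n)^{4/m})$.

**Proof.** Suppose that $B_n(d^{(n)})=o((\ln n/n)^{4/m})$ along a subsequence. Then Lemma 3.1, with $\delta_n=\max(B_n(d^{(n)}),n^{-5})$, gives a contradiction.

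For the upper bound, let $E_v$ be the $d_1$-ball about $0$ of volume $v$, and put $v_1=5L\ln n/n$. Consider the profile

$$\kappa_v=(v/v_1)\mathbf 1_{E_{v_1}}\quad(v\le v_1),\qquad\kappa_v=\mathbf 1_{E_v}\quad(v>v_1)$$

Lemma 2.3, with $T=nv_1$ and $v_0=U/n$, gives a local sequence for which (4) holds with $\Lambda_\theta(u)=u\bar f(\theta)$. Here $\bar f(\theta)$ is the average of $f$ over $\theta+E_{v_1}$. Frullani's integral

$$\int_0^\infty[q_n(ua)-q_n(ub)]\frac{du}u=\ln\frac ba\qquad(a,b>0)\tag{13}$$

and (3) yield $b_n=\int f\ln(f/\bar f)+O(n^{-4.5})$. Since $\bar f$ is a density and $|\bar f-f|\le Cv_1^{2/m}$,

$$0\le\int f\ln(f/\bar f)\le\int(f-\bar f)^2/\bar f\le Cv_1^{4/m}$$

This proves the theorem. ∎

**Remark 3.1.** Apart from a small modification, this distance ranks the points within a window of radius of order $(\ln n/n)^{1/m}$ by the arc length between $j\theta_1$ and $j\theta_1'$, for a large integer $j$. The NN estimator then inherits the fourth-order smoothing bias familiar from kernel estimates of entropy [13,14].

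## 4. Nearest Neighbor Estimates Based on a Fixed Distance

Define

$$I(f)=\int f^{-1-2/m}|\nabla f|^2,\qquad I^*=\sup_{f\in\mathcal F_s}I(f),\qquad c_{k,m}=\frac{\tau_m\Gamma(k+2/m)}{m\,\Gamma(k)}$$

Part (i) of the next theorem is the torus form of the expansions in [4,5]. We include it to show that the bound in part (ii) is attained.

**Theorem 4.1.** (i) For $d=d_1$ and $d=d_2$, we have $n^{2/m}b_n(d,f)\to-c_{k,m}I(f)$ uniformly on $\mathcal F_s$. Hence $n^{2/m}B_n(d)\to c_{k,m}I^*$.

(ii) Every fixed circular distance $d$ satisfies

$$\limsup_{n\to\infty}n^{2/m}B_n(d)\ge c_{k,m}I^*$$

**Proof.** Put $Q_n(p)=q_n(np)$, and let $f_v(\theta)$ be the average of $f$ over $\theta+N(v)$. By symmetry, $|f_v-f|\le C\operatorname{tr}\Sigma(v)$. Suppose that, for some $\alpha>0$,

$$\operatorname{tr}\Sigma(v)\le Cv^\alpha\qquad(0<v\le1)\tag{14}$$

Then (3), (4) with $T=n$, and Taylor's formula give

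$$b_n(d,f)=\int_0^1\!\!\int fQ_n'(vf)(f_v-f)\,d\theta\,dv+O(n^{-2\alpha})\tag{15}$$

For $\Phi\in C^2[1/L,L]$, the symmetry of $N(v)$ also gives

$$\int\Phi(f)(f_v-f)\,d\theta=-\frac1{2v}\int_{N(v)}\!\int\big[\Phi(f(\theta+y))-\Phi(f(\theta))\big]\big[f(\theta+y)-f(\theta)\big]d\theta\,dy\tag{16}$$

The balls $N(v)$ shrink to a point as $v\to0$. Uniformly in $f$ and $\Phi$, the right side of (16) is therefore

$$-\frac12\int\Phi'(f)\,\nabla f^T\Sigma(v)\nabla f\,d\theta+o(\operatorname{tr}\Sigma(v))\max(|\Phi'|+|\Phi''|)\tag{17}$$

We also need the beta moment

$$-\int_0^\infty Q_n'(vw)v^{2/m}dv=\gamma_nw^{-1-2/m},\qquad\gamma_n=\frac{\Gamma(k+2/m)\Gamma(n)}{\Gamma(k)\Gamma(n+2/m)}\tag{18}$$

The part $v>1$ of this integral, and of its derivative in $w$, is exponentially small for $w\in[1/L,L]$.

(i) A small $d_2$-ball lies between two Euclidean balls whose radii have ratio tending to one. Thus $\Sigma(v)=\tau_mv^{2/m}(\mathrm{Id}+o(1))$ for both distances, and (14) holds with $\alpha=2/m$. In (15), use (17) with $\Phi(w)=wQ_n'(vw)$, for which $|\Phi'|+|\Phi''|\le Cne^{-cnv}$. By (18), $\int_0^\infty\Phi'(w)v^{2/m}dv=(2/m)\gamma_nw^{-1-2/m}$. Hence $b_n=-(\tau_m/m)\gamma_nI(f)+o(n^{-2/m})$, as claimed.

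(ii) We may assume that the upper limit, say $A$, is finite. Lemma 3.1 with $\delta_n=(A+1)n^{-2/m}$ gives $\operatorname{tr}\Sigma(1/n)=O(n^{-1/m})$. Since $v\operatorname{tr}\Sigma(v)$ is nondecreasing, (14) holds with $\alpha=1/m$.

We now sum over sample sizes. Put $S_n(f)=-\sum_{l>n}b_l(d,f)/(l-1)$, so that

$$|S_n(f)|\le\frac m2(A+o(1))\,n^{-2/m}\tag{19}$$

The binomial identity $-pQ_l'(p)/(l-1)=Q_{l-1}(p)-Q_l(p)$ makes the sum of (15) telescope:

$$S_n(f)=\int_0^1\!\!\int Q_n(vf)(f_v-f)\,d\theta\,\frac{dv}v+O(n^{-2\alpha})\tag{20}$$

The interchange of sum and integrals is justified by $Q_l'\le0$ and (14).

Since $Q_n$ is nonincreasing, (16) shows that the inner integral in (20) is nonnegative for every $v$. Take $f=1+\frac12\cos\theta_i$ and $1/n\le v\le2/n$. Then $-\partial_wQ_n(vw)\ge c$ on the range of $f$, so the inner integral is at least $c\,\Sigma_{ii}(v)\ge c\,\Sigma_{ii}(1/n)/2$. By (19) and (20), $\Sigma_{ii}(1/n)=O(n^{-2/m})$. Thus (14) in fact holds with $\alpha=2/m$.

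For any $f\in\mathcal F_s$, now apply (17) to $\Phi(w)=Q_n(vw)$, for which $|\Phi'|+|\Phi''|\le Cnve^{-cnv}$. Equation (20) becomes

$$S_n(f)=-\frac12\int_0^1\!\!\int Q_n'(vf)\,\nabla f^T\Sigma(v)\nabla f\,d\theta\,dv+o(n^{-2/m})$$

Average this over the densities obtained from $f$ by permuting the coordinates and changing their signs. They all belong to $\mathcal F_s$, and the averaging replaces $\Sigma(v)$ by $m^{-1}\operatorname{tr}\Sigma(v)\,\mathrm{Id}$. By (2) and (18), the average is at least

$$\frac{\tau_m}2\gamma_nI(f)+o(n^{-2/m})=\frac m2\big(c_{k,m}I(f)+o(1)\big)n^{-2/m}$$

Comparison with (19) gives $A\ge c_{k,m}I(f)$. ∎

## 5. Nearest Neighbor Estimates Based on Non-Local Distances

To pass the bound of Theorem 3.1, we spread a small part of every ball uniformly over the torus. The next lemma shows that the size of this part can be tuned so that its effect on the bias integrates to zero, up to any given order. The uniform part can then absorb the negative values of a higher-order kernel.

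**Lemma 5.1.** Fix $a>0$ and an integer $J\ge2$, and put $\lambda=n^{-a}$. There are polynomials $\beta_1(u)=u,\beta_2(u),\dots,\beta_J(u)$, vanishing at $0$ and with degrees and coefficients bounded in $n$, such that $\beta=\sum_j\lambda^j\beta_j$ and $\dot\beta=\sum_jj\lambda^{j-1}\beta_j$ satisfy

$$w\int_0^U\big[q_n\big(uw+(1-w)\beta(u)+\Delta\dot\beta(u)\big)-q_n(uw)\big]\frac{du}u=\lambda(w-1)-\Delta+O(\lambda^J+\Delta^2)\tag{21}$$

uniformly for $1/(2L)\le w\le2L$ and $|\Delta|\le1/(10L)$.

**Proof.** Regard $\lambda$ first as an indeterminate, and put

$$P(\lambda,w)=w\sum_{l=1}^J\frac{(1-w)^{l-1}}{l!}\int_0^\infty q_n^{(l)}(uw)\,\beta(u)^l\,\frac{du}u$$

A monomial $u^p$ in $\beta^l$ has $p\ge l$. It contributes a multiple of $w^{1-p}(1-w)^{l-1}$, which is a polynomial in $1/w$. Hence the coefficient of $\lambda^j$ in $P$ is

$$-w\int_0^\infty g_n(uw)\beta_j(u)\frac{du}u\tag{22}$$

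plus a polynomial in $1/w$ determined by $\beta_1,\dots,\beta_{j-1}$. For $j=1$ the coefficient is $-1$.

The linear map (22) sends $u^{p+1}$ to $-w^{-p}\int t^pg_n(t)\,dt$, and this moment tends to $\Gamma(k+p)/\Gamma(k)>0$. We can therefore choose $\beta_2,\dots,\beta_J$ successively so that the coefficients of $\lambda^2,\dots,\lambda^J$ vanish. By (3), all degrees and coefficients stay bounded. Thus $P=-\lambda+O(\lambda^{J+1})$ and $\partial_\lambda P=-1+O(\lambda^J)$.

Now let $\lambda=n^{-a}$. Uniformly on $[0,U]$,

$$\beta'(u)=\lambda(1+o(1)),\qquad\dot\beta'(u)=1+o(1)\tag{23}$$

so the arguments of $q_n$ in (21) are at least $u/(4L)$. Expand the left side of (21) to first order in $\Delta$, and then expand both resulting terms in powers of $(1-w)\beta$. By (3) and (23), the result is

$$(1-w)P+\Delta\,\partial_\lambda P+O(\lambda^J+\Delta^2)$$

Extending the integrals from $U$ to infinity costs only $O(e^{-cU})$. This gives (21). ∎

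**Theorem 5.1.** For every $\epsilon>0$ there is a sequence of circular distances, depending only on $m,k,s,L$ and $\epsilon$, such that

$$B_n(d^{(n)})=O\Big(n^{-\frac4m\cdot\frac{m+s}{m+2}+\epsilon}\Big)$$

**Proof.** Take $0<a<1/m$, and let $\lambda,\beta,\dot\beta$ be as in Lemma 5.1. Put

$$h=(U^2/n)^{1/m},\qquad r=(h^2/\lambda^2)^{1/(m+2)}$$

so that $h\le r\to0$. For each multi-index $\nu$ of order $|\nu|<2s$, let $\omega_\nu$ be the polynomial of degree less than $2s$, restricted to $[-1,1]^m$, for which $\int\omega_\nu(y)y^{\nu'}dy=\mathbf 1\{\nu=\nu'\}$ whenever $|\nu'|<2s$. By uniqueness, $\omega_\nu$ is even when $|\nu|$ is even.

Let $K$ be the uniform density on $[-h,h]^m$. Its moments $K_\nu$ satisfy $|K_\nu|\le h^{|\nu|}$ and vanish for odd $|\nu|$. Define the even functions

$$K^*(y)=h^{-m}\omega_0(y/h),\qquad W(y)=\sum_{2\le|\nu|<s}K_\nu\,r^{-m-|\nu|}\omega_\nu(y/r),\qquad Z=K-K^*-W$$

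Then $|K^*|\le CK$ and $|W|\le Ch^2r^{-m-2}=C\lambda^2$. All moments of $Z$ of order less than $s$ vanish, and $\int|Z(y)||y|^sdy\le Ch^2r^{s-2}$.

For $0\le u\le U$, set

$$n\kappa_{u/n}(y)=(u-\beta(u))K^*(y)+\beta(u)+\dot\beta(u)Z(y)\tag{24}$$

The right side vanishes at $u=0$ and has integral $u$. Its derivative in $u$ is

$$\big[\dot\beta'K+(1-\beta'-\dot\beta')K^*\big]+\big[\beta'-\dot\beta'W\big]$$

and both brackets are nonnegative by (23). The right side of (24) is also at most $CUh^{-m}=Cn/U\le n$. Interpolating linearly in $v$ from $\kappa_{U/n}$ to $\kappa_1\equiv1$, we obtain a profile. Let $d^{(n)}$ be the distance given by Lemma 2.3 with $T=U$.

Put $w=K^**f$ and $\Delta=Z*f$. Then

$$\int w=1,\qquad\int\Delta=0,\qquad w-f=O(h^s),\qquad\Delta=O(h^2r^{s-2})$$

and $\Lambda_\theta(u)=uw+(1-w)\beta(u)+\Delta\dot\beta(u)$. By (4), (13) and (21),

$$b_n=\int f\ln\frac fw-\int\frac fw\,\Delta+\lambda\int\frac{w-f}w+O(\lambda^J+h^4r^{2s-4})$$

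The first integral is $\int(f-w)+O(h^{2s})=O(h^{2s})$. The second equals $\int(f/w-1)\Delta=O(h^{s+2}r^{s-2})$. The third differs by $O(h^{2s})$ from

$$\int\frac{w-f}f=\int K^*(y)[R(y)-R(0)]\,dy,\qquad R(y)=\int\frac{f(\theta+y)}{f(\theta)}\,d\theta$$

The function $R$ has bounded derivatives up to order $2s$, since $s$ derivatives can be placed on each of $f$ and $1/f$. The moments of $K^*$ of orders $1,\dots,2s-1$ vanish, so the third integral is also $O(h^{2s})$. Therefore

$$B_n(d^{(n)})\le C(\lambda^J+h^4r^{2s-4})=C\big(\lambda^J+h^{4(m+s)/(m+2)}\lambda^{-4(s-2)/(m+2)}\big)$$

Choosing $a$ small, and then $J$ large, completes the proof. ∎

For $s\ge3$ and small $\epsilon$, these distances have a smaller bias than every local sequence. The next theorem shows that smoothness beyond $s=2$ is necessary to improve the exponent $4/m$.

**Theorem 5.2.** For all large $n$, every circular distance satisfies $B_n(d)\ge cn^{-2s/m}$, where $c>0$ does not depend on $d$.

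**Proof.** Let $f=1+a\cos(\xi\cdot\theta)$, where $\xi\in\{1,\dots,R\}^m$ and $a=R^{-s}\le1/2$. Then $f\in\mathcal F_s$. Let $c_\xi(u)$ be the average of $\cos(\xi\cdot y)$ over $N(u/n)$. By (4), $b_n=E\,G(aX_1)+O(e^{-cU})$, where now

$$G(z)=(1+z)\int_0^U\big[q_n(u+uzc_\xi(u))-q_n(u+uz)\big]\frac{du}u$$

We have $G(0)=0$ and $|G'''(z)|\le C$ for $|z|\le1/2$. Moreover,

$$G''(0)=\int_0^U\big[2(c_\xi-1)q_n'(u)+(c_\xi^2-1)uq_n''(u)\big]du\ge1-o(1)-C\int_0^Ue^{-u/2}|c_\xi(u)|\,du$$

By Bessel's inequality, $\sum_\xi c_\xi(u)^2\le n/u$. The average of the last integral over $\xi$ is therefore at most $C(n/R^m)^{1/2}$. Take $R=\lceil C'n^{1/m}\rceil$ with $C'$ large. Then $G''(0)\ge1/2$ for some $\xi$, and for this $\xi$ we get $b_n\ge a^2/8-Ca^3-O(e^{-cU})\ge cn^{-2s/m}$. ∎

**Remark 5.1.** For $s=2$, the exponent $4/m$ is thus optimal among all sequences of circular distances. For $s\ge3$, the best exponent without locality lies between $4(m+s)/(m(m+2))$ and $2s/m$. We have not determined its exact value.

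## 6. Root-n Consistency and the Molecular Examples

Call the estimator (1) *root-$n$ consistent on $\mathcal F_s$* if its mean squared error is $O(1/n)$ uniformly on $\mathcal F_s$. By Lemma 2.2, this is equivalent to $B_n=O(n^{-1/2})$. Theorems 3.1, 4.1 and 5.1 give the following corollary.

**Corollary 6.1.** Let $k\ge1$, $s\ge2$ and $L\ge10$ be fixed. The estimator (1) can be made root-$n$ consistent on $\mathcal F_s$

(i) by a fixed circular distance if and only if $m\le4$;

(ii) by a local sequence of circular distances if and only if $m\le7$;

(iii) by some sequence of circular distances whenever $s>m(m-6)/8$.

In part (ii), it is the logarithm in Theorem 3.1 that excludes $m=8$.

The two examples of [1], a product of bivariate von Mises distributions and the internal rotations of tartaric acid, have $m=6$ and $m=7$. In these dimensions no fixed distance improves on $d_1$ in the sense of Theorem 4.1, whereas a local distance adapted to $n$ attains the parametric rate on $\mathcal F_s$. The negative sign in Theorem 4.1(i) agrees with the undershoot observed in the first example. Our results are asymptotic and their constants depend on $L$. We make no claim about the numerical performance of the new distances at the sample sizes used in [1].

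## Appendix

**Proof of Lemma 2.2.** The use of the Efron–Stein inequality follows [15, Chapter 7] and [8]. The usual bound on the degrees of the NN graph is not available for a general distance, and we replace it by a moment estimate.

Let $v(y)$ be the volume of the ball of radius $\rho(y)$. It is uniform on $(0,1)$ when $y$ is uniform on $\mathbb T$. For $i<n$, let $V_i'$ be $V_i$ computed without $\Theta_n$, and put $T_i=v(\Theta_i-\Theta_n)$. Since $\min(V_i',T_i)\le V_i\le V_i'$,

$$0\le\ln(V_i'/V_i)\le Y_i:=\ln^+(V_i'/T_i)$$

The Efron–Stein inequality and symmetry give

$$n\operatorname{Var}_f\hat H^d_{k,n}\le E\Big(\sum_{i\le n}\ln(nV_i)-\sum_{i<n}\ln(nV_i')\Big)^2\le2E\ln^2(nV_n)+2nEY_1^2+2n^2EY_1Y_2$$

The first term is bounded, because $\Lambda_{\Theta_n}(nV_n)$ has density $g_n$ and lies within a factor $L$ of $nV_n$.

Condition on $\Theta_1,\Theta_2,\Theta_n$. Counting only the other $n-3$ points, we see that the conditional probability of $nV_i'>t$ is at most $Ce^{-ct}$ for $i=1,2$. The conditional mean of $Y_i^2$ is therefore at most $\zeta(nT_i)^2$, where $\zeta(t)=C(1+|\ln t|)e^{-ct}$. Given $\Theta_n$, the variables $T_1,T_2$ are independent and have densities at most $L$. Using the conditional Cauchy–Schwarz inequality for the product, we get

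$$EY_1^2\le\frac Ln\int_0^\infty\zeta^2,\qquad EY_1Y_2\le\Big(\frac Ln\int_0^\infty\zeta\Big)^2$$

This proves the lemma. ∎

**Proof of Lemma 2.3.** For $j=1,2,\dots$, put

$$\xi_j(y)=\frac1\pi\arccos(\cos jy_1),\qquad t_j(y)=\inf\{v\in\mathbb Q\cap[0,1]:\kappa_v(y)>\xi_j(y)\}$$

with $\inf\emptyset=1$. Let $P_j$ be a Fejér mean of $t_j$ with $\int|P_j-t_j|\le1/j$. It is an even trigonometric polynomial with values in $[0,1]$. Define

$$\rho_j(y)=\min\{1+P_j(y),\,A_j|y|\},\qquad A_j=j+\max|\nabla P_j|$$

We check that $\rho_j(x+y)\le\rho_j(x)+\rho_j(y)$. If both terms on the right are given by the first expression in the minimum, their sum is at least $2$. If both are given by the second, use the triangle inequality for $d_1$. In the mixed case, use $P_j(x+y)\le P_j(x)+A_j|y|$. Thus $\rho_j$ defines a continuous metric.

For a constant $t\in[0,1]$, the rapidly oscillating indicators $\mathbf 1\{\xi_j<t\}$ converge weakly in $L^2$ to $t$. Approximating $\kappa_v$ from above and below by simple functions, we find that $\mathbf 1\{\xi_j<\kappa_v\}\to\kappa_v$ weakly. Also, $\rho_j-1-t_j\to0$ in measure. Hence, for $0<v'<v<v''<1$,

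$$\{\xi_j<\kappa_{v'}\}\subset\{\rho_j\le1+v\}\subset\{\xi_j<\kappa_{v''}\}$$

up to sets of volume $o(1)$. Since $\int|\kappa_{v''}-\kappa_{v'}|=v''-v'$, the indicator of the middle set converges weakly to $\kappa_v$, and its volume tends to $v$.

In particular, $P_j$ is nonconstant for large $j$. The level sets of $\rho_j$ are then null, so $\rho_j$ defines a circular distance. Its ball $N_j(v)$ of volume $v$ has radius tending to $1+v$. Because the balls are nested, $\mathbf 1_{N_j(v)}\to\kappa_v$ weakly.

The translates of members of $\mathcal F_s$ form a relatively compact subset of $L^2$. For each $u\in(0,n)$, the function $\Lambda_\theta(u)$ of this distance therefore converges to that of the profile, uniformly in $\theta$ and $f$. The integrand in (4) is bounded by a constant, so the integral converges uniformly on $\mathcal F_s$ by dominated convergence. Choose $j$ so large that the difference is at most $e^{-T}$.

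Finally, suppose that $\kappa_{2v_0}$ vanishes on $|y|\ge R$. Then $t_j\ge2v_0$ there, and a Fejér mean of sufficiently high order satisfies $P_j\ge3v_0/2$ on $|y|\ge2R$. Since the radius of $N_j(v_0)$ tends to $1+v_0$, this ball lies in $\{|y|\le2R\}$ for large $j$. ∎
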